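\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Optimal Community Recovery in Autoregressive Hypergraphs with Dependent Hyperedges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Yao (2025) proved that the communities of an AR(1) hypergraph stochastic block model can be recovered exactly when the hyperedges evolve independently and a Laplacian has a large eigen-gap. We determine how small this gap can be, in a wider model where each hyperedge may respond to the past of the others. With $p$ nodes, $n\gtrsim\log p$ transitions, hyperedges of size at most $K$ and communities of size at most $s$, the minimax gap is of order $\{s\log p/(np^K)\}^{1/2}$, for any number of communities. A semidefinite program improves the earlier condition by a factor of order at least $\sqrt p$, and attains the minimax order when there are $O(\log p)$ communities. For a fixed number of communities of comparable size we prove optimality model by model: under a condition on exposure, the profile likelihood recovers the communities whenever any method does, even one that knows the parameters. Its maximiser is computable in polynomial time if the communities are weakly visible in pairwise projections. For the stationary AR(1) model this gives an explicit sharp threshold, valid for every $n\ge1$ and for sparse hypergraphs.
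\end{abstract}

\noindent\textbf{Subject classification:} 62M10, 05C65, 62H30

\section{Introduction}

Meetings, joint publications and group messages connect several individuals at once, and a record of them over time is a sequence of hypergraphs. Such sequences have memory. A group that met yesterday is likely to meet today, and a group is more likely to form if its members have already met in pairs (Benson et al., 2018). Methods for finding latent communities should allow for both effects.

For static block models the limits of exact recovery are well understood. Mossel et al.\ (2016) showed that a planted bisection can be recovered precisely when every node can be classified from the labels of the others, and Abbe and Sandon (2015) found the threshold for general block models. Zhang and Tan (2023) and Dumitriu and Wang (2023) treated uniform and non-uniform hypergraphs. Chen and Xu (2016) studied graphs with many communities.

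For dynamic graphs with independent Markov edges, Avrachenkov et al.\ (2020) obtained the threshold in the homogeneous model, and an efficient algorithm for sparse interactions with known laws. Dreveton et al.\ (2023) gave a Chernoff-type threshold for non-homogeneous graphs with independent weighted edges. Jiang et al.\ (2023) introduced AR(1) block models, with later developments by Wang et al.\ (2026) for multilayer networks and by Zhu (2026) for degree-corrected networks. The work closest to ours is Zhu and Yao (2025). Their Theorems 1 and 2 give exact recovery of $q$ communities in an AR(1) hypergraph if the eigen-gap $\delta$ of their Laplacian satisfies
\begin{equation}\label{old}
\delta>C\sqrt{qs_{\max}}\Big(\sqrt{\frac{\log(np)}{np^{K-1}}}+\frac1n\Big),
\end{equation}
where $s_{\max}$ is the largest community size. The term $1/n$ is the bias of the estimated transition probabilities, and it forces $n\gtrsim\sqrt p$. The same bias appears in Wang et al.\ (2026), who leave its correction for future work.

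All these results assume that different edges are independent. Yuan and Qu (2021) allow correlation within a network but observe independent replicates. Chang et al.\ (2024) let each edge depend on the past of other edges and study parameter estimation. Nakajima (2026) fits temporal hypergraph models with both latent blocks and history effects. We know of no optimality theory for community recovery under this kind of dependence.

In this paper the probability that a hyperedge appears or disappears depends on the communities of its nodes and on a context, which is an observed function of the entire past. Our contributions are the following.
\begin{itemize}
\item We estimate the Laplacian of Zhu and Yao at the rate $(np^{K-1})^{-1/2}$, with no bias term and no logarithm. We replace (\ref{old}) by the minimax condition on $\delta$, with no restriction on the number or sizes of the communities (Theorems \ref{t1}--\ref{t3}).
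\item For fixed $q$ we show that the profile likelihood achieves exact recovery whenever it is achievable, including in the critical window, and that steepest ascent finds its maximiser from any sufficiently accurate start (Theorems \ref{t4} and \ref{t5}). The usual sample-splitting and leave-one-out arguments (Abbe and Sandon, 2015; Gao et al., 2017) rely on independent edges. We control the likelihood uniformly over all labellings instead.
\item For the stationary AR(1) hypergraph we compute the sharp threshold, for any $n\ge1$ and any order of magnitude of the transition probabilities (Theorem \ref{t6}).
\end{itemize}

Section 2 defines the model and the estimators, and Section 3 states the recovery results. The proofs are in the Appendix.

\section{Autoregressive hypergraph with dependent hyperedges}

\subsection{Model}

Let $\mathcal E^k$ be the set of $k$-subsets of $[p]$ and $\mathcal E=\bigcup_{k=2}^K\mathcal E^k$, with $K$ fixed. We observe binary arrays $\bb X_t=(X^t_\xi)_{\xi\in\mathcal E}$ for $t=0,\dots,n$. The membership map $\psi:[p]\to[q]$, with $2\le q<p$ known, defines non-empty communities $V_a$ of sizes $s_a$. The \emph{type} $\psi(\xi)$ of a hyperedge is the multiset of its labels. We write $a\zeta$ for the multiset $\zeta$ with $a$ added.

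\begin{definition}\label{def}
Fix finite sets $\mathcal C_2,\dots,\mathcal C_K$ and a known hypergraph $\bb X_{-1}$. At time $t\ge0$ each hyperedge has a \emph{context} $S^t_\xi\in\mathcal C_{|\xi|}\cup\{\dagger\}$, which is a known function of $\xi$, $t$ and $\bb X_{-1},\dots,\bb X_{t-1}$. Given the past, the hyperedges \emph{switch} independently, with
\[
P(X^t_\xi\ne X^{t-1}_\xi\mid \bb X_{-1},\dots,\bb X_{t-1})=\theta_{\psi(\xi),S^t_\xi},\qquad \theta_{\zeta,\dagger}=0 .
\]
A pair $h=(k,c)$ with $c\in\mathcal C_k$ is called a \emph{layer}.
\end{definition}

The AR(1) model of Zhu and Yao (2025) has $S^t_\xi=1+X^{t-1}_\xi$ for $t\ge1$, so that $\theta_{\zeta,1}$ and $\theta_{\zeta,2}$ are the formation and dissolution probabilities. A fixed start corresponds to $S^0_\xi=\dagger$, and a stationary start to an extra context $0$ used only at time $0$. Richer contexts can record several lags, a seasonal phase, or the number of pairs inside $\xi$ that were linked at time $t-1$. In the last case the hyperedge processes are dependent.

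Limits are taken as $p\to\infty$, and $n$, $\psi$ and $\theta$ may vary with $p$. Inequalities are asserted for large $p$. The letters $C$ and $\gamma$ denote large and small positive constants that may change from line to line.

\subsection{Properties}

We say that $\xi$ \emph{visits} $c$ at time $t$ if $S^t_\xi=c$. The following representation is classical for Markov chains (Billingsley, 1961).

\begin{proposition}\label{p1}
The process can be built from independent variables $U_{\xi,c,j}\sim\mathrm{Bernoulli}(\theta_{\psi(\xi),c})$, $j\ge1$, so that $\xi$ switches at its $j$th visit to $c$ if and only if $U_{\xi,c,j}=1$.
\end{proposition}

Fix $d\in\mathbb N$ and $\kappa_0>0$. Call the layer $(k,c)$ \emph{recurrent} if, given any past, each $\xi\in\mathcal E^k$ visits $c$ within the next $d$ steps with probability at least $\kappa_0$. Suppose that all switching probabilities for $t\ge1$ are bounded away from $0$ and $1$. Then any attainable context determined by boundedly many hyperedges over boundedly many lags is recurrent for suitable $d$ and $\kappa_0$. This covers the examples above.

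\begin{proposition}\label{p2}
Let $n\ge C\log p$. With probability at least $1-1/p$, for every recurrent layer $(k,c)$, every $\xi\in\mathcal E^k$ visits $c$ at least $\kappa_0n/(4d)$ times.
\end{proposition}

\subsection{Estimation}

Let $N_{\xi,c}$ be the number of visits of $\xi$ to $c$, and $Y_{\xi,c}$ the number of switches at these visits. The log-likelihood of a labelling $\phi$ and parameters $\vartheta$ is
\[
\ell(\phi,\vartheta)=\sum_{\xi\in\mathcal E}\sum_{c\in\mathcal C_{|\xi|}}\big\{Y_{\xi,c}\log\vartheta_{\phi(\xi),c}+(N_{\xi,c}-Y_{\xi,c})\log(1-\vartheta_{\phi(\xi),c})\big\}.
\]
The ratios $Y_{\xi,c}/N_{\xi,c}$ are biased, and in our model they are also dependent. To avoid both problems, single out two contexts, $1$ and $2$, for each order, and put $\alpha_\xi=\theta_{\psi(\xi),1}$ and $\beta_\xi=\theta_{\psi(\xi),2}$. Let $\tilde\alpha_\xi$ and $\tilde\beta_\xi$ be the switching frequencies over the \emph{first $m$ visits} to these contexts, for a given $m\ge1$. We impose two conditions.

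\medskip
C1. For a constant $l>0$, all $\alpha_\xi$ and $\beta_\xi$ lie in $[l,1-l]$.

C2. With probability tending to one, $\min(N_{\xi,1},N_{\xi,2})\ge m$ for all $\xi$.
\medskip

The assumptions of Zhu and Yao (2025) imply C1 and $n\gg\log p$. By Proposition \ref{p2} they also imply C2 with $m\asymp n$.

\section{Community recovery}

\subsection{Estimating $\psi(\cdot)$ from the Laplacian}

Let $a_\xi\in\{0,1\}^p$ be the indicator vector of $\xi$. The Laplacian of Zhu and Yao (2025) is
\[
\bb L=2\bb I-\sum_{j=1}^2\bb D_j^{-1/2}\bb A_j\bb D_j^{-1/2},\qquad
\bb A_1=\sum_\xi\frac{\alpha_\xi}{|\xi|}a_\xi a_\xi^\top,\quad
\bb A_2=\sum_\xi\frac{1-\beta_\xi}{|\xi|}a_\xi a_\xi^\top,
\]
where $\bb D_j=\mathrm{diag}(\bb A_j\bb 1)$. Define $\tilde{\bb L}$ in the same way from $\tilde\alpha_\xi$ and $\tilde\beta_\xi$.

The \emph{projection} of a partition $\{U_1,\dots,U_q\}$ is $\sum_a\bb 1_{U_a}\bb 1_{U_a}^\top/|U_a|$. Let $\bb P=\bb\Gamma\bb\Gamma^\top$ be the projection of the true partition, where $\bb\Gamma$ has $q$ orthonormal columns. Permuting nodes within communities leaves $\bb L$ unchanged, so $\bb L$ commutes with $\bb P$. The eigen-gap is
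\[
\delta=\min_{\|v\|=1,\ \bb Pv=0}v^\top\bb Lv-\max_{\|v\|=1,\ \bb Pv=v}v^\top\bb Lv .
\]
The quantity that Zhu and Yao call $\delta$ enters their proofs only as a lower bound for this gap. Let $\tilde{\bb\Gamma}$ hold orthonormal eigenvectors of $\tilde{\bb L}$ for its $q$ smallest eigenvalues. In this subsection $q$ and the sizes $s_a$ are arbitrary, and constants depend only on $K$ and $l$.

\begin{theorem}\label{t1}
Under C1 and C2, with probability tending to one,
\[
\|\tilde{\bb L}-\bb L\|_2\le\frac{C}{\sqrt{mp^{K-1}}}\qquad\text{and, if }\delta>0,\qquad
\|\tilde{\bb\Gamma}-\bb\Gamma\bb O\|_F\le\frac{C\sqrt q}{\delta\sqrt{mp^{K-1}}}
\]
for some orthogonal matrix $\bb O$.
\end{theorem}

To cluster the nodes we use the relaxation of Peng and Wei (2007), which Ling and Strohmer (2020) studied for graph Laplacians.

\begin{algo}\label{a1}
Minimise $\ip{\tilde{\bb L},\bb B}$ over
$\mathcal B=\{\bb B\succeq0:\ B_{ij}\ge0,\ \bb B\bb 1=\bb 1,\ \mathrm{tr}\,\bb B=q\}$.
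Put $i$ and $j$ in the same community if $B_{ij}>0$ at the minimiser.
\end{algo}

\begin{theorem}\label{t2}
Under C1 and C2 there is a constant $C$ such that the following hold with probability tending to one.

(i) If $\delta\ge C\sqrt{(p+s_{\max}\log p)/(mp^K)}$, then $\bb P$ is the unique minimiser in Algorithm \ref{a1}.

(ii) If $\delta\ge C\sqrt{s_{\max}\log p/(mp^K)}$, then $\bb P$ is the unique minimiser of $\ip{\tilde{\bb L},\bb B}$ among the projections of partitions into $q$ sets.
\end{theorem}

The condition in (ii) cannot be weakened for any $q$, even with independent hyperedges.

\begin{theorem}\label{t3}
Let $p=qs$ with $q,s\ge2$, and let $n\ge\log p$. There are stationary AR(1) parameters in $[1/4,3/4]$ for which every $\psi$ with $q$ communities of size $s$ has $\delta\ge\gamma\sqrt{s\log p/(np^K)}$, and yet every estimator, even one that knows the parameters, fails with probability at least $1/2$ for some such $\psi$.
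\end{theorem}

\begin{remark}
Take $m\asymp n$. Since $qs_{\max}\ge p$, the right side of (\ref{old}) exceeds the bound in Theorem \ref{t2}(i) by a factor of order at least $\sqrt p$, and that in (ii) by a factor of order at least $\sqrt{pq}$. The number of snapshots needed falls from order at least $\sqrt p$ to order $\log p$. Algorithm \ref{a1} runs in polynomial time for every $q$, and it attains the minimax order when $s_{\max}\gtrsim p/\log p$. For smaller communities, (i) and (ii) differ in the same way as the convex and combinatorial bounds of Chen and Xu (2016). We do not prove that this difference is unavoidable.
\end{remark}

\subsection{Estimating $\psi(\cdot)$ from the likelihood}

Theorems \ref{t2} and \ref{t3} concern the worst model with a given gap. We now seek a procedure that is optimal for each model. For $h=(k,c)$ and $A\subset\mathcal E^k$, define the exposure $\Lambda_h(A)=\rho_h\sum_{\xi\in A}N_{\xi,c}$ and the count $Y_h(A)=\sum_{\xi\in A}Y_{\xi,c}$, with $\rho_h$ as in the first of the following conditions.

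\medskip
C3. The number $q$ is fixed and $\min_as_a\ge lp$ for a known constant $l>0$. Each layer $h=(k,c)$ has a known scale $\rho_h\in(0,1]$ such that $l\rho_h\le\theta_{\zeta,c}\le\min(\rho_h,1-l)$ whenever $|\zeta|=k$.

C4. There are a constant $\kappa\in(0,1)$, numbers $\nu_h>0$ and an event $\Omega$ with $P(\Omega)\to1$ such that, for all $h$, $A$ and $y>0$,
\[
P\{\Omega,\ \Lambda_h(A)+Y_h(A)\ge y\}\le\Big(\frac{\nu_h|A|}{\kappa y}\Big)^{\kappa y},\qquad
P\{\Omega,\ \Lambda_h(A)<\kappa\nu_h|A|\}\le e^{-\kappa\nu_h|A|}.
\]

Condition C3 allows sparse or slowly changing hypergraphs. Condition C4 says that the exposure of $A$ is of order $\nu_h|A|$, with Poisson-type tails. It requires neither independence nor stationarity. If all layers are recurrent, $\rho_h=1$ and $n\ge C\log p$, then it holds with $\nu_h=n$, by Proposition \ref{p2} and the bound $\Lambda_h(A)+Y_h(A)\le4n|A|$.

Let $\ell^*(\phi)=\max_\vartheta\ell(\phi,\vartheta)$, where $\vartheta$ ranges over the intervals in C3. This is a profile likelihood in the sense of Bickel and Chen (2009), and the maximum is attained at clipped block frequencies. \emph{Steepest ascent} repeatedly makes the change of one label that increases $\ell^*$ most, and stops when no increase is possible.

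Write $\phi^{i\to b}$ for $\phi$ with the label of $i$ changed to $b$, and let $z_{\zeta,c}=\mathrm{logit}\,\theta_{\zeta,c}$. Put
\begin{gather*}
D(i,b)=\ell(\psi,\theta)-\ell(\psi^{i\to b},\theta),\qquad R=\sum_i\sum_{b\ne\psi(i)}e^{-D(i,b)},\\
g_h(a,b)=\max_{|\zeta|=k-1}|z_{a\zeta,c}-z_{b\zeta,c}|,\qquad \bar\nu_h=\nu_hp^{k-1},\qquad \Delta_{ab}=\sum_h\bar\nu_h\,g_h(a,b)^2 .
\end{gather*}
Thus $R$ is small when an oracle who knows $\theta$ and all the other labels is confident about every node.

\begin{theorem}\label{t4}
Under C3 and C4 there is a constant $\varepsilon>0$ such that, with probability tending to one, $R\le\varepsilon$ implies the following.

(i) The maximisers of $\ell^*$ are exactly the relabellings of $\psi$.

(ii) From every $\phi$ that differs from $\psi$ at no more than $\varepsilon p$ nodes, steepest ascent stops at $\psi$ within $p$ steps.

Moreover, for $R\to0$ in probability it is sufficient that $\min_{a\ne b}\Delta_{ab}\ge C\log p$, and necessary that $\min_{a\ne b}\Delta_{ab}\ge\gamma\log p$.
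\end{theorem}

It remains to find a starting point. A \emph{feature} of order $k$ is an array $(Z_\xi)_{\xi\in\mathcal E^k}$ of independent variables whose laws depend only on $\psi(\xi)$, and which equals a polynomial-time statistic with probability tending to one. Switching frequencies over a guaranteed number of first visits are features, by Proposition \ref{p1}. Let $v$ bound the variances of a feature, and put $M_{ab}=\sum_{\xi\ni i,j}EZ_\xi$ for distinct $i\in V_a$ and $j\in V_b$. Fix a list of boundedly many features.

\medskip
C5. Either C1 and C2 hold and $\delta\sqrt{mp^{K-1}}\to\infty$, or for each $a\ne b$ some feature in the list satisfies $\max_e(M_{ae}-M_{be})^2/(vp^{k-3})\to\infty$.
\medskip

The second alternative involves no rank or assortativity assumption. Below, $\|\cdot\|_*$ is the nuclear norm and $\|\bb H\|_G=\max\sum_{i,j}H_{ij}\ip{u_i,v_j}$, the maximum being over vectors of length at most one. Both norms are semidefinite representable.

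\begin{algo}\label{a2}\leavevmode
\begin{enumerate}
\item If $\tilde{\bb\Gamma}$ is available, then for each $q$-tuple of anchor nodes form the candidate labelling that assigns every node to the anchor with the nearest row of $\tilde{\bb\Gamma}$.
\item Split the nodes at random into halves $J_1$ and $J_2$. For each feature let $\bb S=(\sum_{\xi\ni i,j}Z_\xi)_{i\in J_1,j\in J_2}$, and let $\hat{\bb M}$ minimise $\|\bb S-\bb M'\|_G+(lp/6)\|\bb M'\|_*$ over $\bb M'$.
\item Form a candidate for each choice of $q$ anchors in each half and of one feature for each pair $\{a,b\}$. A node in $J_1$ prefers $a$ to $b$ if its row of the corresponding $\hat{\bb M}$ is closer in $\ell_1$ to that of anchor $a$. Nodes in $J_2$ use columns. Each node takes the label it prefers to all others, or label $1$ if there is none.
\item Run at most $p$ steps of steepest ascent from each candidate. Return the result with the largest $\ell^*$.
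\end{enumerate}
\end{algo}

For fixed $q$ and $K$ the running time is polynomial in $n$ and $p$.

\begin{proposition}\label{p3}
Under C3 and C5, some candidate differs from $\psi$ at $o_P(p)$ nodes.
\end{proposition}

From now on the labels are drawn independently, with fixed probabilities $w_1,\dots,w_q>l$. Conditions C3--C5 are required uniformly over a set of memberships whose probability tends to one. An estimator \emph{achieves exact recovery} if it returns the true partition with probability tending to one.

\begin{theorem}\label{t5}
Under C3 and C4 the following are equivalent.

(a) Some estimator, which may use $\theta$ and unlimited computation, achieves exact recovery.

(b) $R\to0$ in probability.

(c) The maximiser of $\ell^*$ achieves exact recovery.

\noindent If C5 also holds, they are equivalent to

(d) Algorithm \ref{a2} achieves exact recovery.
\end{theorem}

\begin{remark}
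Theorem \ref{t5} needs no margin above the threshold, and the separations $\Delta_{ab}$ may be of very different orders. For $K\ge3$, communities may differ only in ways that cancel in all the pairwise projections. Then C5 fails. Statement (c) still applies, but we do not give an efficient algorithm.
\end{remark}

\subsection{The threshold for the stationary AR(1) model}

Consider now independent stationary hyperedges with $\theta_{\zeta,1}+\theta_{\zeta,2}\le1$ and any $n\ge1$. Assume C3 for contexts $1$ and $2$. Exchanging presence and absence in an order if necessary, we may take $\rho_{k,1}\le\rho_{k,2}$. Set $\bb X_{-1}=0$ and $\theta_{\zeta,0}=\theta_{\zeta,1}/(\theta_{\zeta,1}+\theta_{\zeta,2})$. Then context $0$ satisfies C3 with $\rho_{k,0}=\min\{1,\rho_{k,1}/(l\rho_{k,2})\}$, once $l$ is reduced to $l^2/2$. Put $\nu_{k,0}=\rho_{k,0}$ and $\nu_{k,1}=\nu_{k,2}=n\rho_{k,1}$.

In a sparse hypergraph observed for a long time, a few very long-lived hyperedges can violate C4. We therefore define the \emph{activity} of $\xi\in\mathcal E^k$ as $\sum_{c=1,2}(\rho_{k,c}N_{\xi,c}+Y_{\xi,c})$, and freeze $\xi$ once its accumulated activity reaches $B(1+\nu_{k,1})$. This \emph{$B$-stopped process} is computable from the data. It satisfies Definition \ref{def}, with frozen hyperedges in context $\dagger$. As features we use the number $F_\xi$ of formations and the occupation time $G_\xi=\sum_{t=0}^nX^t_\xi$, both computed from the original data.

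\begin{proposition}\label{p4}
(i) There is a constant $B_0$ such that the $B$-stopped process satisfies C4 for each fixed $B\ge B_0$. The original process satisfies C4 if $n$ is bounded, or if $\rho_{k,1}\asymp\rho_{k,2}$ for all $k$.

(ii) Suppose $\min_{a\ne b}\Delta_{ab}\to\infty$. Then C5 holds if $K=2$. It also holds for planted partitions, in which the parameters of $\xi$ depend only on $|\xi|$ and on whether $\xi$ lies inside one community.
\end{proposition}

Let $\pi_\zeta$ and $Q_\zeta$ be the stationary law and the transition matrix of type $\zeta$. For $u\in[0,1]$ put
\[
\mathcal A_u(\zeta,\zeta')=\bb b^\top\bb T^n\bb 1,\qquad b_x=\pi_\zeta(x)^{1-u}\pi_{\zeta'}(x)^u,\quad T_{xy}=Q_\zeta(x,y)^{1-u}Q_{\zeta'}(x,y)^u,
\]
where $x,y\in\{0,1\}$. With $\zeta_{k-1}$ the multiset of $k-1$ independent labels, define
\[
I_{ab}=\max_{0\le u\le1}\sum_{k=2}^K\binom{p-1}{k-1}E\{-\log\mathcal A_u(a\zeta_{k-1},b\zeta_{k-1})\},\qquad I=\min_{a\ne b}I_{ab}.
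\]

\begin{theorem}\label{t6}
Fix $\epsilon\in(0,1)$.

(i) If $I\ge(1+\epsilon)\log p$, then for a sufficiently large constant $B$ the maximiser of $\ell^*$ for the $B$-stopped process achieves exact recovery. So does Algorithm \ref{a2} under C5, which holds automatically for $K=2$ and for planted partitions.

(ii) If $I\le(1-\epsilon)\log p$, then the success probability of every estimator tends to zero.
\end{theorem}

\begin{remark}
The Chernoff form of $I$ is the one suggested by the results for graphs of Abbe and Sandon (2015), Avrachenkov et al.\ (2020) and Dreveton et al.\ (2023). Under the assumptions of Zhu and Yao (2025) all scales can be taken equal to one. No stopping is then needed, and Theorem \ref{t5} also covers the window $I=(1+o(1))\log p$.
\end{remark}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.

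Avrachenkov, K., Dreveton, M. and Leskel\"a, L. (2020). Community recovery in non-binary and temporal stochastic block models. arXiv:2008.04790.

Benson, A. R., Abebe, R., Schaub, M. T., Jadbabaie, A. and Kleinberg, J. (2018). Simplicial closure and higher-order link prediction. \emph{Proc. Natl. Acad. Sci.} 115.

Bickel, P. J. and Chen, A. (2009). A nonparametric view of network models and Newman--Girvan and other modularities. \emph{Proc. Natl. Acad. Sci.} 106.

Billingsley, P. (1961). Statistical methods in Markov chains. \emph{Ann. Math. Statist.} 32.

Chang, J., Fang, Q., Kolaczyk, E. D., MacDonald, P. W. and Yao, Q. (2024). Autoregressive networks with dependent edges. arXiv:2404.15654.

Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. \emph{J. Mach. Learn. Res.} 17.

Dreveton, M., Fernandes, F. S. and Figueiredo, D. R. (2023). Exact recovery and Bregman hard clustering of node-attributed stochastic block model. arXiv:2310.19854.

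Dumitriu, I. and Wang, H.-X. (2023). Optimal and exact recovery on the general nonuniform hypergraph stochastic block model. arXiv:2304.13139.

Freedman, D. A. (1973). Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.} 1.

Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3.

Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. \emph{J. Mach. Learn. Res.} 18.

Gao, C. and Zhang, A. Y. (2022). Iterative algorithm for discrete structure recovery. \emph{Ann. Statist.} 50.

Gaudio, J. and Joshi, N. (2023). Community detection in the hypergraph SBM: exact recovery given the similarity matrix. \emph{Proc. COLT}.

Giraud, C. and Verzelen, N. (2019). Partial recovery bounds for clustering with the relaxed $K$-means. \emph{Math. Stat. Learn.} 1.

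Gittens, A. and Tropp, J. A. (2009). Error bounds for random matrix approximation schemes. arXiv:0911.4108.

Gu\'edon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields} 165.

Jiang, B., Li, J. and Yao, Q. (2023). Autoregressive networks. \emph{J. Mach. Learn. Res.} 24.

Ling, S. and Strohmer, T. (2020). Certifying global optimality of graph cuts via semidefinite relaxation. \emph{Found. Comput. Math.} 20.

Meil\u{a}, M. (2012). Local equivalences of distances between clusterings: a geometric perspective. \emph{Mach. Learn.} 86.

Mossel, E., Neeman, J. and Sly, A. (2016). Consistency thresholds for the planted bisection model. \emph{Electron. J. Probab.} 21.

Nakajima, K. (2026). Relational hyperevent stochastic blockmodels for temporal hypergraphs. arXiv:2612.36675.

Peng, J. and Wei, Y. (2007). Approximating $K$-means-type clustering via semidefinite programming. \emph{SIAM J. Optim.} 18.

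Wang, F., Xu, H. and Yu, Y. (2026). Online learning for autoregressive multilayer stochastic block models under stationarity and non-stationarity. arXiv:2604.25156.

Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis--Kahan theorem for statisticians. \emph{Biometrika} 102.

Yuan, Y. and Qu, A. (2021). Community detection with dependent connectivity. \emph{Ann. Statist.} 49.

Zhang, Q. and Tan, V. Y. F. (2023). Exact recovery in the general hypergraph stochastic block model. \emph{IEEE Trans. Inform. Theory} 69.

Zhu, X. (2026). Anomaly detection in autoregressive networks. arXiv:2608.15047.

Zhu, X. and Yao, Q. (2025). Autoregressive hypergraph. arXiv:2506.16966.
\par}

\section*{Appendix}

We write $|\cdot|_1$ and $|\cdot|_\infty$ for entrywise matrix norms, and $\bb P^\perp=\bb I-\bb P$. Let $Y$ be a sum of adapted indicators and $V$ the sum of their conditional means. The exponential supermartingales of Freedman (1973, 1975) give, for $y,\lambda>0$,
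\begin{gather}
P(|Y-V|\ge y,\ V\le\lambda)\le2e^{-y^2/(2\lambda+2y)},\label{fr1}\\
P(Y\ge y,\ V\le\lambda)\le(e\lambda/y)^y,\qquad P(Y\le\lambda/4,\ V\ge\lambda)\le e^{-\lambda/4}.\label{fr2}
\end{gather}
These apply to $Y=Y_h(A)$ when the switches are revealed one at a time, in order of $t$. Under C3, $l\Lambda_h(A)\le V\le\Lambda_h(A)$.

\subsection*{A.1 Proof of Propositions \ref{p1} and \ref{p2}}

Generate the process by the rule in Proposition \ref{p1}. The indices $(\xi,c,j)$ read at time $t$ are distinct, have not been read before, and are determined by the variables read earlier. Given the past, the corresponding variables are therefore independent with the required laws.

For Proposition \ref{p2}, cut time into $\lfloor n/d\rfloor$ blocks of length $d$. The number of blocks in which $\xi$ visits $c$ stochastically dominates a $\mathrm{Binomial}(\lfloor n/d\rfloor,\kappa_0)$ variable. It is below $\kappa_0n/(4d)$ with probability at most $e^{-\gamma n}$. Take a union bound over the $O(p^K)$ pairs $(\xi,c)$. \qed

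\subsection*{A.2 Proof of Theorem \ref{t1}}

Put $\sigma=(mp^K)^{-1/2}$. By C2 and Proposition \ref{p1} we may replace $\tilde\alpha_\xi$ and $\tilde\beta_\xi$ by the averages of $U_{\xi,c,1},\dots,U_{\xi,c,m}$. These are independent, unbiased, and sub-Gaussian with variance proxy $1/(4m)$.

We claim that $\bb E:=\bb L-\tilde{\bb L}=\bb E_1+\bb E_2+\bb E_3$, where $\bb E_3$ is diagonal,
\begin{equation}\label{sg}
\ip{\bb E_1,\bb Q}\text{ is centred and sub-Gaussian with variance proxy }C\sigma^2\|\bb Q\|_F^2
\end{equation}
for every fixed $\bb Q$, and, with probability tending to one,
\begin{equation}\label{rem}
|\bb E_2|_\infty\le C\sigma\sqrt{(\log p)/p},\qquad\|\bb E_2\|_F\le C\sigma\sqrt p,\qquad\|\bb E_3\|_2\le C\sigma\sqrt{\log p}.
\end{equation}
We treat the part of $\bb E$ that comes from $\bb A=\bb A_1$, since the other part is identical. The degrees satisfy $d_i=\sum_{\xi\ni i}\alpha_\xi\asymp p^{K-1}$.

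Let $\bb E_1$ have off-diagonal entries $(\tilde A_{ij}-A_{ij})/\sqrt{d_id_j}$ and zero diagonal. A pair of nodes lies in at most $Cp^{K-2}$ hyperedges, so $\sum_\xi(\sum_{i\ne j\in\xi}|Q_{ij}|)^2\le Cp^{K-2}\|\bb Q\|_F^2$. This gives (\ref{sg}).

Put $\eta_i=\tilde d_i/d_i-1$. The same count shows that $\ip{\eta,v}$ has variance proxy $Cp\sigma^2\|v\|^2$. A union bound and a net of the sphere give $\|\eta\|_\infty\le C\sigma\sqrt{p\log p}=o(1)$ and $\|\eta\|_2\le C\sigma p$. Let $\bb E_2$ have off-diagonal entries $\tilde A_{ij}\{(\tilde d_i\tilde d_j)^{-1/2}-(d_id_j)^{-1/2}\}$ and zero diagonal. As $\tilde A_{ij}\le Cp^{K-2}$, these entries are at most $C(|\eta_i|+|\eta_j|)/p$ in absolute value. This gives both bounds on $\bb E_2$.

Finally, $A_{ii}/d_i=1/K+u_i/d_i$, where $u_i=\sum_{\xi\ni i}(1/|\xi|-1/K)\alpha_\xi$ has at most $Cp^{K-2}$ non-zero terms. Hence $\max_i|\tilde u_i-u_i|\le C\sqrt{p^{K-2}(\log p)/m}$, and the diagonal error is at most $C\sigma\sqrt{\log p}+C\|\eta\|_\infty/p$. This proves (\ref{rem}).

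Apply (\ref{sg}) with $\bb Q=vv^\top$ for $v$ in a $1/4$-net of the sphere of size $9^p$, and with $\bb Q=e_i\bb 1_{V_b}^\top/s_b$. Together with (\ref{rem}) this gives, with probability tending to one,
\begin{equation}\label{two}
\|\bb E\|_2\le C\sigma\sqrt p,\qquad\Big|\frac1{s_b}\sum_{j\in V_b}E_{ij}\Big|\le C\sigma\sqrt{\frac{\log p}{s_b}}\quad\text{for all }i,b.
\end{equation}
The eigenvector bound follows from $\|\tilde{\bb\Gamma}-\bb\Gamma\bb O\|_F\le\sqrt{8q}\,\|\bb E\|_2/\delta$ (Yu et al., 2015, Theorem 2). \qed

\subsection*{A.3 Proof of Theorem \ref{t2}}

We split the error along $\bb P$ and $\bb P^\perp$, as in Giraud and Verzelen (2019). For $\bb B\in\mathcal B$ write $B(U,U')=\sum_{i\in U,j\in U'}B_{ij}$, and put
\[
\tau=q-\ip{\bb P,\bb B}=\sum_{a\ne b}B(V_a,V_b)/s_a,\qquad \bb N=\bb P^\perp\bb B\bb P^\perp .
\]
As $\bb B$ is symmetric and stochastic, $0\preceq\bb B\preceq\bb I$. So $\bb N$ and $\bb P-\bb{PBP}$ are positive semidefinite with trace $\tau$. It follows that $\tau>0$ unless $\bb B=\bb P$, and that
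\[
\ip{\bb L,\bb B-\bb P}=\ip{\bb L,\bb N}-\ip{\bb L,\bb P-\bb{PBP}}\ge\delta\tau .
\]
Also $\ip{\bb E,\bb B-\bb P}=\ip{\bb E,\bb N}+\ip{\bb G,\bb B-\bb P}$ with $\bb G=(2\bb I-\bb P)\bb{EP}$. By (\ref{two}), $G_{ij}=g_{i,\psi(j)}$ with $|g_{ib}|\le C\sigma\sqrt{s_{\max}\log p}/s_b$. Since the rows of $\bb B$ sum to one,
\[
|\ip{\bb G,\bb B-\bb P}|=\Big|\sum_i\sum_{b\ne\psi(i)}(g_{ib}-g_{i,\psi(i)})B(\{i\},V_b)\Big|\le C\sigma\sqrt{s_{\max}\log p}\;\tau .
\]
Therefore
\begin{equation}\label{basic}
\ip{\tilde{\bb L},\bb B-\bb P}\ge\big(\delta-C\sigma\sqrt{s_{\max}\log p}\big)\tau-\ip{\bb E,\bb N}.
\end{equation}
Part (i) follows from $\ip{\bb E,\bb N}\le\|\bb E\|_2\tau$.

For (ii), let $\bb B$ be the projection of $\{U_e\}$ and put $n_{ae}=|V_a\cap U_e|$. We first show that the sets $U_e$ can be labelled with $r\le3s_{\max}\tau$ errors; see Meil\u{a} (2012) for comparisons of this kind. Attach each $U_e$ to a community that maximises $n_{ae}$. The number of nodes outside the community attached to their set is at most
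\[
\sum_{e,a}n_{ae}(|U_e|-n_{ae})/|U_e|=\sum_{a\ne b}B(V_a,V_b)\le s_{\max}\tau .
\]
If no set is attached to $a$, then $n_{ae}\le|U_e|/2$ for all $e$, so $a$ contributes at least $1/2$ to $\tau=\sum_a\{1-B(V_a,V_a)/s_a\}$. There are thus at most $2\tau$ such communities. We obtain a bijection by relabelling at most $2\tau$ sets, each at a cost of at most $s_{\max}$ further errors. This proves the bound on $r$.

At most $p^{2r}$ labellings have $r$ errors, and $\|\bb N\|_F^2\le\tau$. By (\ref{sg}) and a union bound, with probability tending to one all partitions satisfy
\[
|\ip{\bb E_1,\bb N}|\le C\sigma\sqrt{\tau r\log p}\le C\sigma\sqrt{s_{\max}\log p}\;\tau .
\]
Adding one node to $U$ changes $\bb 1_U\bb 1_U^\top/|U|$ by at most $3$ in $|\cdot|_1$. Hence $|\bb N|_1\le4|\bb B-\bb P|_1\le24r$. By (\ref{rem}), $|\ip{\bb E_2,\bb N}|\le24r|\bb E_2|_\infty$ and $|\ip{\bb E_3,\bb N}|\le\|\bb E_3\|_2\tau$ are also at most $C\sigma\sqrt{s_{\max}\log p}\,\tau$. Now use (\ref{basic}). \qed

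\subsection*{A.4 Proof of Theorem \ref{t3}}

Let $\upsilon^2=\gamma_0\log p/(nsp^{K-2})$ for a small constant $\gamma_0$. Put $\alpha_\xi=1/4$ if $|\xi|<K$. If $|\xi|=K$, let $\alpha_\xi$ be $1/4$ plus $\upsilon$ times the number of pairs in $\xi$ with equal labels. Put $\beta_\xi=1-\alpha_\xi$, so that the snapshots are independent. For small $\gamma_0$ all parameters lie in $[1/4,3/4]$.

By symmetry, $\bb A_1=\bb A_2=x\bb I+ys\bb P+z\bb 1\bb 1^\top$ with $z>0$, and all degrees equal some $\bar d\asymp p^{K-1}$. To find $y$, take distinct $i,j\in V_a$ and $j'\in V_b$, and compare $\{i,j\}\cup e$ with $\{i,j'\}\cup e$ over the $(K-2)$-sets $e$ that avoid $i,j,j'$. This gives
\[
y=\frac\upsilon K\sum_e(1+|e\cap V_a|-|e\cap V_b|)=\frac\upsilon K\binom{p-4}{K-2}.
\]
So $\delta=2sy/\bar d\asymp\upsilon s/p$, which has the stated order.

Fix $\psi$, and exchange the label of node $1$ with that of a node outside its community. This produces $p-s\ge p/2$ distinct partitions. Each exchange alters the parameters of at most $Csp^{K-2}$ hyperedges, by at most $C\upsilon$ each. The Kullback--Leibler divergence from the law under $\psi$ is thus at most $Cnsp^{K-2}\upsilon^2=C\gamma_0\log p$. By Fano's inequality the maximal error probability is at least $1-(C\gamma_0\log p+\log2)/\log(p/2)\ge1/2$. \qed

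\subsection*{A.5 Proof of Theorem \ref{t4}}

\emph{Step 1: uniform bounds.} For $\phi\ne\psi$, call node $j$ \emph{wrong} if $\phi(j)\ne\psi(j)$. Let $r$ be the number of wrong nodes, and put
\[
x=r\log(ep/r)\in[\log(ep),p],\qquad\omega=(ep/r)^{1/4}.
\]
A \emph{class} of $\phi$ consists of a layer $h=(k,c)$ and the set $A$ of all $\xi\in\mathcal E^k$ with a given multiset $\{(\psi(j),\phi(j)):j\in\xi\}$. Each $\phi$ has boundedly many classes. The hyperedges of a class share a true parameter $\theta_A$, with logit $z_A$. Let $N_A$, $Y_A$ and $\Lambda_A$ be its total visits, switches and exposure. Put $\mu_A=\nu_h|A|$ and $M_A=Y_A-\theta_AN_A$.

With probability tending to one, all classes of all $\phi\ne\psi$ satisfy
\begin{equation}\label{good}
\begin{gathered}
\kappa\mu_A-Cx\le\Lambda_A\le C(\mu_A+x),\qquad|M_A|\le C(\sqrt{\mu_Ax}+x),\\
\Lambda_A+Y_A\le C(\omega\mu_A+r).
\end{gathered}
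\end{equation}
Indeed, by C4 and (\ref{fr1}), each bound fails on $\Omega$ with probability $O(e^{-C'x})$, where $C'$ can be made arbitrarily large by increasing $C$. For the last bound this uses $(\kappa C\omega)^{-\kappa Cr}\le e^{-\kappa Cx/4}$. At most $e^{(1+\log q)x}$ labellings have $r$ wrong nodes, so a union bound applies. The rest of the proof is deterministic on the event (\ref{good}).

Let $f_A(u)$ be the log-likelihood of class $A$ at logit $z_A+u$ minus that at $z_A$. On the range allowed by C3 we have $|u|\le C$, $f_A'(0)=M_A$ and $l^2\Lambda_A\le-f_A''\le\Lambda_A$. The first line of (\ref{good}) then gives
\begin{equation}\label{quad}
-C(\mu_Au^2+x)\le f_A(u)\le-\gamma\mu_Au^2+Cx .
\end{equation}
Since $|M_A|\le\Lambda_A+Y_A$ and $\min(x,\omega\mu_A)\le\sqrt{\omega\mu_Ax}$, the two lines together give
\begin{equation}\label{der}
|f_A'(u)|\le C\big(\sqrt{\omega\mu_Ax}+\omega\mu_A|u|+r\big).
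\end{equation}
The additive term in (\ref{der}) is $r$ and not $x$. This is what allows us to reach the critical window.

\emph{Step 2: single nodes.} Let $i\in V_a$ and $b\ne a$. The classes of $\psi^{i\to b}$ that contain $i$ have $\mu_A\asymp\bar\nu_h$. By (\ref{quad}), and by Jensen's inequality for any non-empty $T\subset V_a$,
\begin{equation}\label{marg}
D(i,b)\ge\gamma\Delta_{ab}-C\log p,\qquad\frac1{|T|}\sum_{i\in T}D(i,b)\ge\log\frac{|T|}R .
\end{equation}
The sets of all hyperedges of a given true type are the classes of a cyclic relabelling of $\psi$, for which $x=p$. So (\ref{quad}) also gives $\sum_{i\in V_a}D(i,b)\le Cp(\Delta_{ab}+1)$. Taking $T=V_a$, we see that $R\le1$ implies
\begin{equation}\label{sep}
\Delta_{ab}\ge\gamma\log p\qquad\text{for all }a\ne b.
\end{equation}
The last assertion of the theorem follows from (\ref{marg}) and (\ref{sep}). From now on assume $R\le\varepsilon\le1$.

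\emph{Step 3: distant labellings.} Fix $\varepsilon_1\in(0,l/2]$. Suppose that $\phi$ differs from every relabelling of $\psi$ at more than $\varepsilon_1p$ nodes. Call $(a,e)$ large if $|V_a\cap\phi^{-1}(e)|\ge p\min(\varepsilon_1/q^2,l/q)$. Each $a$ belongs to a large pair. If no $e$ belonged to two large pairs, the large pairs would define a relabelling with fewer than $\varepsilon_1p$ errors. So $(a,e)$ and $(b,e)$ are both large for some $e$ and $a\ne b$.

Choose $h$ with $\bar\nu_hg_h(a,b)^2\ge\gamma\Delta_{ab}$ and a multiset $\zeta$ attaining $g_h(a,b)$. Extend each label in $\zeta$ to a large pair. Adding $(a,e)$ or $(b,e)$ gives two classes with $\mu_A\ge\gamma p\bar\nu_h$. They have the same type under $\phi$, and hence the same fitted logit, but their true logits differ by $g_h(a,b)$. By (\ref{quad}) and (\ref{sep}),
\[
\ell^*(\phi)-\ell^*(\psi)\le\ell^*(\phi)-\ell(\psi,\theta)\le-\gamma(\varepsilon_1)\,p\Delta_{ab}+Cp<0 .
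\]

\emph{Step 4: nearby labellings.} Let $1\le r\le\varepsilon_1p$. The constants in this step do not depend on $\varepsilon_1$. Following Gao and Zhang (2022), we weight errors by their separation and put $W=\sum_j\Delta_{\psi(j)\phi(j)}$. By (\ref{sep}), $r\le CW/\log p$ and $x\le CW$.

For a class $A$ put $g_A=\sum_{j\in\xi}g_h(\psi(j),\phi(j))$, where $\xi\in A$. A given wrong node lies in at most $p^{k-1}$ hyperedges of order $k$, and at most $rp^{k-2}$ of them contain a second wrong node. Hence
\begin{equation}\label{count}
\sum_A\mu_Ag_A^2\le CW,\qquad\sum_{A\text{ with two or more wrong nodes}}\mu_Ag_A^2\le C\frac rpW .
\end{equation}
By (\ref{quad}), $\ell^*(\phi)\ge\ell(\phi,\theta)\ge\ell(\psi,\theta)-CW$ and $\ell^*(\psi)\le\ell(\psi,\theta)+Cx$. Let $\hat\theta$ attain $\ell^*(\phi)$, and let $e_h$ be its largest logit error in layer $h$. Every type has a class with no wrong node and $\mu_A\ge\gamma p\bar\nu_h$. So (\ref{quad}) also gives $\ell^*(\phi)\le\ell(\psi,\theta)-\gamma p\sum_h\bar\nu_he_h^2+Cx$. Therefore
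\begin{equation}\label{def2}
\ell^*(\psi)-\ell^*(\phi)\le CW,\qquad\sum_h\bar\nu_he_h^2\le CW/p .
\end{equation}

Choose $a\ne b$ so that $T=V_a\cap\phi^{-1}(b)$ maximises $|T|\Delta_{ab}$. Then $W\le q^2|T|\Delta_{ab}$. We compare
\[
G=\sum_{i\in T}\{\ell(\phi^{i\to a},\hat\theta)-\ell(\phi,\hat\theta)\}\qquad\text{with}\qquad G^*=\sum_{i\in T}D(i,b).
\]
Consider a class whose hyperedges contain $t_A\ge1$ nodes of $T$. It contributes $t_A\{f_A(u_1)-f_A(u_2)\}$ to $G$ and $t_A\{f_A(0)-f_A(u_3)\}$ to $G^*$, where all $|u_j|\le g_A+e_h$. If it has exactly one wrong node, then $|u_1|\le e_h$ and $|u_2-u_3|\le e_h$. Put $b_A=e_h$ in that case, and $b_A=g_A+e_h$ otherwise. The two contributions differ by at most $Cb_A\sup|f_A'(u)|$, the supremum being over admissible $|u|\le g_A+e_h$.

Over the classes meeting $T$, the $\mu_A$ of layer $h$ sum to at most $r\bar\nu_h$. By (\ref{count}) and (\ref{def2}), these classes satisfy $\sum\mu_Ab_A^2\le C(r/p)W$ and $\sum\mu_A(g_A+e_h)^2\le CW$. Then (\ref{der}) and the Cauchy--Schwarz inequality give
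\[
|G-G^*|\le C\big\{\sqrt{\omega x(r/p)W}+\omega\sqrt{r/p}\,W+r\big\}\le C_1|T|\Delta_{ab}\Big\{\Big(\frac rp\Big)^{1/4}+\frac1{\log p}\Big\}.
\]

Let $C_2$ be so large that $\Delta_{ab}\ge C_2\log p$ makes the first bound in (\ref{marg}) at least $\gamma\Delta_{ab}/2$. There are two cases.
\begin{itemize}
\item[(A)] $\Delta_{ab}\ge C_2\log p$ or $|T|\ge\sqrt p$. One of the two bounds in (\ref{marg}) gives $G^*\ge\gamma|T|\Delta_{ab}$. If $\varepsilon_1$ is small enough, then $G\ge\gamma|T|\Delta_{ab}/2$.
\item[(B)] Otherwise, $W\le C\sqrt p\log p$ and $r\le C\sqrt p$. Then $G/|T|\ge\log(1/\varepsilon)-C_1C_2-o(1)\ge1$ if $\varepsilon$ is small enough.
\end{itemize}
Since $\ell^*(\phi^{i\to a})\ge\ell(\phi^{i\to a},\hat\theta)$, correcting some wrong node increases $\ell^*$. The increase is at least $\gamma\Delta_{ab}$ in case (A) and at least $1$ in case (B). Repeating such corrections leads to $\psi$, so $\ell^*(\phi)<\ell^*(\psi)$. With Step 3 and the invariance of $\ell^*$ under relabelling, this proves (i).

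\emph{Step 5: steepest ascent.} The ascent gains at least as much as the corrections above, but it may create new errors. Suppose it starts with $r_0\le\varepsilon p$ errors. Let $J$ be the first step at which it reaches $\psi$ or has more than $\varepsilon_1p$ errors. Before step $J$ the deficit $\ell^*(\psi)-\ell^*(\phi)$ is positive and decreasing.

Sort the iterates before $J$ into at most $q^2+1$ kinds: case (A) with a given pair $(a,b)$, or case (B). Suppose the kind $(a,b)$ first occurs at step $j$. By (\ref{def2}) the deficit is then at most $C(r_0+j)\Delta_{ab}$, so this kind occurs at most $C(r_0+j)$ times. Likewise case (B) occurs at most $C\sqrt p\log p$ times. The step at which a kind first occurs is at most the total count of the kinds that appeared earlier. Induction over the boundedly many kinds gives $J\le C_3(r_0+\sqrt p\log p)$.

Choose $\varepsilon$ so that also $(1+C_3)\varepsilon<\varepsilon_1/2$. Then $r_0+J<\varepsilon_1p$, so the iterate at step $J$ is $\psi$. By (i) the ascent stops there. \qed

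\subsection*{A.6 Proof of Proposition \ref{p3}}

Under the first alternative in C5, Theorem \ref{t1} gives $\|\tilde{\bb\Gamma}-\bb\Gamma\bb O\|_F=o_P(1)$. The rows of $\bb\Gamma\bb O$ are constant within communities and at least $\sqrt{2/p}$ apart between them. Taking the most accurate row of each community as its anchor gives $o_P(p)$ errors.

For the second alternative we use Grothendieck's inequality, $\|\bb H\|_{\infty\to1}\le\|\bb H\|_G\le2\|\bb H\|_{\infty\to1}$, which Gu\'edon and Vershynin (2016) brought to community detection. With probability tending to one, each community has at least $lp/3$ nodes in each half. Fix a feature, and put $\bb M=E\bb S$ and $\bb W=\bb S-\bb M$.

List each hyperedge in increasing order, and split $\bb W$ according to the positions of $i$ and $j$ in $\xi$ (compare Gaudio and Joshi, 2023). This writes $\bb W$ as a sum of at most $K^2$ matrices $\bb W'$, each with independent centred entries of variance at most $\varsigma^2=vp^{k-2}$. Let $\epsilon_i$ be independent random signs. As in Gittens and Tropp (2009), symmetrisation and contraction give
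\[
E\max_{y\in\{\pm1\}^{J_2}}\sum_i|(\bb W'y)_i|\le\max_y\sum_iE|(\bb W'y)_i|+2\sum_jE\Big|\sum_i\epsilon_iW'_{ij}\Big|\le3\varsigma p^{3/2}.
\]
So $\|\bb W\|_G=O_P(\varsigma p^{3/2})$.

Let $\bb P_1$ and $\bb P_2$ be the projections of the true partitions of the two halves, so that $\bb M=\bb P_1\bb M\bb P_2$. Put $\bb H=\hat{\bb M}-\bb M$, $\bb H^\perp=\bb P_1^\perp\bb H\bb P_2^\perp$ and $\lambda=lp/6$. We have $\|\bb M+\bb H\|_*\ge\|\bb M+\bb P_1\bb H\bb P_2\|_*+\|\bb H^\perp\|_*$. The optimality of $\hat{\bb M}$ therefore yields
\[
\|\bb H\|_G+\lambda\|\bb H^\perp\|_*\le2\|\bb W\|_G+\lambda\|\bb P_1\bb H\bb P_2\|_* .
\]
The columns of $\bb P_1$ and $\bb P_2$ have squared length at most $3/(lp)$. Hence
\[
\|\bb P_1\bb H\bb P_2\|_*=\max_{\|\bb O\|_2\le1}\sum_{i,j}H_{ij}\ip{\bb P_1e_i,\bb O\bb P_2e_j}\le\|\bb H\|_G/(2\lambda),
\]
and so $\|\bb H\|_G+2\lambda\|\bb H^\perp\|_*\le4\|\bb W\|_G$.

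Now $\bb H=\bb H^\perp+\bb P_1\bb H+\bb H\bb P_2-\bb P_1\bb H\bb P_2$. The first term has $|\bb H^\perp|_1\le p\|\bb H^\perp\|_*$, and each of the others has $|\cdot|_1$ norm at most $q\|\bb H\|_{\infty\to1}$. Thus $|\bb H|_1\le C\|\bb W\|_G$. The average $\ell_1$ error of a row or column of $\hat{\bb M}$ is therefore $O_P(p\sqrt{vp^{k-3}})$.

By Markov's inequality, each community has an anchor in each half whose error is of this order for all features at once. For the feature that C5 assigns to $\{a,b\}$, the true rows are at $\ell_1$ distance at least $(lp/3)\max_e|M_{ae}-M_{be}|\gg p\sqrt{vp^{k-3}}$, and so are the true columns. By Markov's inequality again, all but $o_P(p)$ nodes of $V_a$ prefer $a$ to $b$. \qed

\subsection*{A.7 Proof of Theorem \ref{t5}}

Theorem \ref{t4} shows that (b) implies (c). With Proposition \ref{p3} it shows that (b) implies (d). Each of (c) and (d) implies (a).

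Assume (a), with estimator $\hat\psi$. Let $\Pi$ be the posterior law of the labelling when $\theta$ is known, and let $[\phi]$ be the set of relabellings of $\phi$. Conditioning on the data gives, for every $u>0$,
\begin{equation}\label{post}
P\{\psi\in[\hat\psi],\ \Pi(\psi)\le u\}\le q!\,u .
\end{equation}
Hence $1/\Pi(\psi)=O_P(1)$. Also $E\,\Pi([\hat\psi])=P(\psi\in[\hat\psi])\to1$, so $\Pi([\psi])\to1$ in probability. Since $\Pi(\psi^{i\to b})/\Pi(\psi)=(w_b/w_{\psi(i)})e^{-D(i,b)}$ and $\psi^{i\to b}\notin[\psi]$, we obtain $R\le C\{1-\Pi([\psi])\}/\Pi(\psi)\to0$ in probability. \qed

\medskip
The same identity gives $\Pi(\psi)\le C/R$. By (\ref{post}), if $R\to\infty$ in probability, then the success probability of every estimator tends to zero. This observation does not use C4.

\subsection*{A.8 Proof of Proposition \ref{p4}}

Fix a hyperedge of order $k$ and drop the indices $k$ and $\xi$. Write $\nu=n\rho_1$ and $\Lambda_c=\rho_cN_c$.

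(i) For $c=1,2$, stationarity gives $E\Lambda_c\asymp EY_c=n\theta_1\theta_2/(\theta_1+\theta_2)\asymp\nu$. From any state, the expected number of future formations is at most $\nu$, and dissolutions exceed formations by at most one. With Markov's inequality this gives
\begin{equation}\label{fut}
E(\text{future activity}\mid\text{past})\le C(1+\nu),\qquad P(\text{frozen})\le\frac{C\nu}{B(1+\nu)}.
\end{equation}
Stopping thus reduces $E\Lambda_c$ by at most $C\nu/B$. Fix $B_0\ge2$ so that $E\Lambda_c\ge\gamma\nu$ for the $B_0$-stopped process. We claim that
\begin{equation}\label{lap}
Ee^{-\Lambda_c}\le e^{-\gamma\nu_c}\qquad(c=0,1,2),
\end{equation}
with the same $\gamma$ for all $B\in[B_0,\infty]$. For $c=0$ this is trivial. For $c=1,2$ it suffices by monotonicity to take $B=B_0$.

If $\nu$ is at most a constant $\nu^*$, then $\Lambda_c$ is bounded and $Ee^{-\Lambda_c}\le1-\gamma E\Lambda_c$. Now let $\nu>\nu^*$. On the event $Y_1+Y_2\le\nu$ we have $\Lambda_1+\Lambda_2\ge\nu$, whether or not the hyperedge is frozen. By (\ref{fr2}), $P(Y_1+Y_2\le l\nu/4)\le e^{-l\nu/4}$. Outside this last event $Y_c\ge l\nu/10$ for large $\nu^*$, since switches alternate. Also $P(Y_c\ge y,\ \Lambda_c\le y/e^2)\le e^{-y}$ by (\ref{fr2}). So $P(\Lambda_c\le\gamma\nu)\le2e^{-\gamma\nu}$, which gives (\ref{lap}) for large $\nu^*$.

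By independence, (\ref{lap}) implies the lower tail in C4. For the upper tail there are two situations.
\begin{itemize}
\item If $\Lambda_c\le C\nu_c$ surely, it follows from the first bound in (\ref{fr2}). This covers $c=0$, the case $\rho_1\asymp\rho_2$, and the stopped process with $\nu\ge1$.
\item If $\Lambda_c+Y_c\le b$ surely for a constant $b$, it follows from the Chernoff bound $(C\nu|A|/y)^{y/b}$ for independent summands. This covers bounded $n$, and the stopped process with $\nu<1$.
\end{itemize}

(ii) Formation indicators at different times have non-positive covariance (Zhu and Yao, 2025, Lemma 1), so $\mathrm{Var}\,F\le v_F:=C\nu$. The autocorrelation of $X^t$ at lag $j$ is $(1-\theta_1-\theta_2)^j$, so $\mathrm{Var}\,G\le v_G:=Cn\rho_0\min(n,1/\rho_2)$.

Let $\partial$ denote the difference between two types. We have $z_0=\log(\theta_1/\theta_2)$ and $\log EF=\log(n\theta_1)-\log(1+e^{z_0})$. Therefore $|\partial z_1|+|\partial z_2|\le C(|\partial\log EF|+|\partial z_0|)$. Also $|\partial EF|\ge\gamma\nu|\partial\log EF|$ and $|\partial EG|\ge\gamma n\rho_0|\partial z_0|$. It follows that
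\[
\frac{(\partial EF)^2}{v_F}+\frac{(\partial EG)^2}{v_G}\ge\gamma\big\{\nu(\partial\log EF)^2+(\nu_0+\nu)(\partial z_0)^2\big\}\ge\gamma\sum_{c=0}^2\nu_c(\partial z_c)^2 .
\]
For $K=2$, $M_{ae}-M_{be}=\partial EZ$ for the types $ae$ and $be$. For a planted partition, $M_{aa}-M_{ba}=\binom{s_a-2}{k-2}\partial EZ$ for the two kinds of hyperedge. In both cases the ratio in C5 is at least $\gamma\Delta_{ab}$ for some feature. \qed

\subsection*{A.9 Proof of Theorem \ref{t6}}

Condition on a membership with $s_a=(1+o(1))w_ap$ for all $a$. For $i\in V_a$ and $b\ne a$, write $e^{-D(i,b)}=\prod_{\xi\ni i}L_\xi$, where $L_\xi$ is the likelihood ratio of the path of $\xi$. The factors are independent, and $EL_\xi^u=\mathcal A_u(a\zeta,b\zeta)$ for $\xi$ of type $a\zeta$. As all the terms in $I_{ab}$ are non-negative,
\[
\max_u\sum_{\xi\ni i}-\log EL_\xi^u=(1+o(1))I_{ab}.
\]

(i) Let $\bar L_\xi$ be the likelihood ratio of the $B$-stopped path, and let $\bar I_{ab}$ be the corresponding maximum. Put $\partial z_c=z_{a\zeta,c}-z_{b\zeta,c}$. We prove two bounds on $\bar I_{ab}$, with constants that do not depend on $B\ge B_0$.

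Let $H$ be the product, over all visits of $\xi$, of the Hellinger affinities of the two switching laws. Then $E(\bar L_\xi^{1/2}/H)=1$, and $H\le\exp\{-\gamma(\partial z_c)^2\Lambda_c\}$ for each $c$. By the Cauchy--Schwarz inequality, Jensen's inequality and (\ref{lap}),
\[
E\bar L_\xi^{1/4}\le(EH)^{1/2}\le\exp\{-\gamma\nu_c(\partial z_c)^2\}.
\]
Hence $\bar I_{ab}\ge\gamma_1\Delta_{ab}$.

Next suppose $\Delta_{ab}\le(2/\gamma_1)\log p$. For any two laws, one minus the affinity of order $u$ is at most the Kullback--Leibler divergence. For whole paths this divergence is $O(\Delta_{ab}/p)$, so $EL_\xi^u\ge1/2$. For the part of a path after freezing it is at most $C(1+\nu)\sum_{c=1,2}(\partial z_c)^2$, by (\ref{fut}). Sum over the frozen prefixes, and apply H\"older's inequality with the second bound in (\ref{fut}), which holds under both laws. This gives
\[
0\le E\bar L_\xi^u-EL_\xi^u\le\frac{C\nu}B\sum_{c=1,2}(\partial z_c)^2 .
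\]
Hence $\bar I_{ab}\ge(1+o(1))I_{ab}-C\Delta_{ab}/B$.

For large $B$, one of the two bounds gives $\bar I_{ab}\ge(1+\epsilon/2)\log p$. For the stopped process, $E\min\{1,e^{-D(i,b)}\}\le e^{-\bar I_{ab}}$. So the sum of these minima tends to zero in probability, and therefore $R$ does too. Theorems \ref{t4} and \ref{t5} and Proposition \ref{p4} now give (i).

(ii) Let $I_{ab}\le(1-\epsilon)\log p$, and fix $T\subset V_a$ with $|T|=\lceil p/\log^2p\rceil$. For $i\in T$ write $e^{-D(i,b)}=L_i'L_i''$, where $L_i'$ collects the hyperedges that meet $T$ only in $i$. The $L_i'$ are independent of each other and of $(L_j'')_{j\in T}$. A fraction $O(1/\log^2p)$ of the hyperedges of each type at $i$ enters $L_i''$. So $E(L_i'')^{1/2}\to1$. Since $EL_i''=1$, it follows that $L_i''\to1$ in probability, uniformly in $i$.

We bound $E\min(1,L_i')$ from below by exponential tilting. Put $\Phi(u)=-\log E(L_i')^u$ and $V=\log L_i'$. The function $\Phi$ is concave, vanishes at $0$ and $1$, and is at most $\bar\Phi=(1-0.9\epsilon)\log p$. Put $u_0=\epsilon/10$, and let $u$ be the point of $[u_0,1-u_0]$ nearest to a maximiser of $\Phi$. Let $E_u$ denote expectation under the law tilted by $(L_i')^u$. With $\chi(v)=\max\{uv,(u-1)v\}$,
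\[
E\min(1,L_i')=e^{-\Phi(u)}E_ue^{-\chi(V)}\ge\exp\{-\bar\Phi-\chi(E_uV)-(\mathrm{Var}_uV)^{1/2}\}.
\]
Here $E_uV=-\Phi'(u)$. This is zero unless $u$ is an endpoint of the interval, and in that case concavity gives $\chi(E_uV)\le u_0\bar\Phi/(1-u_0)$.

Each type occurs at least $\gamma p$ times at $i$, so $EL_\xi^u\ge1/2$. For $y>0$ and $u\in[u_0,1-u_0]$ we have $y^u\log^2y\le C(1-u+uy-y^u)$. Hence $\mathrm{Var}_uV\le C\sum_\xi(1-EL_\xi^u)\le C\bar\Phi$, and so $E\min(1,L_i')\ge p^{-1+\epsilon/2}$.

The sum $\Sigma=\sum_{i\in T}\min(1,L_i')$ has diverging mean and variance at most its mean, so $\Sigma\to\infty$ in probability. Given the $L_i'$, the expected part of $\Sigma$ that comes from nodes with $L_i''<1/2$ is $o(\Sigma)$. Thus $R\ge\Sigma/4$ with probability tending to one. The observation at the end of A.7 completes the proof. \qed

\end{document}
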